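# What model-based Reinforcement Learning converges to when velocities are measured with noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model-based finite-difference algorithm of Munos estimates the velocities of a continuous system on a grid of step $\delta$, then solves a Dynamic Programming (DP) equation. Its convergence is known when the error of the model vanishes uniformly. We ask what it computes when the estimates carry independent Gaussian errors which vanish at each vertex, but whose maximum over the grid tends to $\sqrt\kappa>0$.

Under controllability and non-degeneracy hypotheses, the limit is the value of an *optimal stopping problem*. The algorithm behaves as if the system could be halted wherever $K(x)<\kappa$, where $K(x)$ is an explicit sum of squared distances from the true velocities to coordinate orthants. We deduce that the critical number of measurements per vertex is a multiple of $\ln(1/\delta)$, and we give the exact constant. Above it, the algorithm can converge to the true value function although some errors of its model exceed the largest speed of the system.

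## 1 Introduction

This paper studies a Reinforcement Learning (RL) algorithm for deterministic systems in continuous time and space. In [Mun98], the unknown velocities are estimated from short pieces of trajectories and inserted in the upwind scheme of [KD92]. Convergence is deduced from a "weak" contraction property, which rests on a uniform bound for the error of the model. The extensions in [MM98] and [Mun00], and the consistency arguments of [BS91], also work with errors that vanish uniformly, at least locally.

With noisy measurements, this is a strong demand. A fine grid has so many vertices that a few of them remain badly estimated, and the maximization in the DP equation will seek them out if they are profitable.

We determine their effect. *Rare errors give the planner exactly one new ability, that of stopping, and they give it in an explicit region.* This yields the limit of the algorithm when it fails, and the sharp condition for its success.

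For finite Markovian Decision Processes, the bounds of [AMK13] and [AKY20] give sufficient sample sizes up to constants, but do not describe the result of smaller samples. Sampling bias under mesh refinement is studied in [JM26], for diffusions and with samples shared by all states. The closest phenomenon that we know is in [AL22], where a localized defect of a Hamilton-Jacobi equation leaves an effective Dirichlet condition in the limit. Random variants are also considered there. Those systems can move in every direction, whereas our question concerns states at which the system cannot stand still. We borrow two ideas from random walks in random environments: locating a trap by its corners [FK14], and estimating escape probabilities by the max-flow min-cut theorem [Sab11]. In the presence of a controller, the cheapest trap need not be the unit cube of [FK14].

*Section 2* describes the algorithm, the noise and the function $K$. *Section 3* states the theorems, derives them from two propositions on the learned Markov chain, and gives examples. *Appendix A* contains preliminary lemmas, and *appendices B and C* prove the propositions.

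## 2 The Control Problem and its Noisy Model

Let $O\subset\mathbb R^d$ be open and bounded, with $d\ge2$, and let $U$ be a finite set of controls. The state follows $x'=f(x,u)$ until its exit time $\tau$ from $\bar O$. For $0<\gamma<1$ and $\lambda=\ln(1/\gamma)$, the *value function* is
$$V(x)=\sup_{u(\cdot)}\Big\{\int_0^\tau\gamma^t r(x(t),u(t))\,dt+\gamma^\tau R(x(\tau))\Big\}.\tag{1}$$
We write $|\cdot|$ for the Euclidean norm and $H(x)$ for the convex hull of $f(x,U)$. The next two hypotheses come from [Mun98] and are always assumed.

**Hypothesis 1.** The functions $f,r,R$ are bounded and Lipschitz on $\mathbb R^d$, $f$ does not vanish on $\bar O\times U$, and $\partial O$ is $\mathcal C^2$.

**Hypothesis 2.** At each point of $\partial O$, some velocity points strictly inward unless all point strictly outward, and some velocity points strictly outward unless all point strictly inward.

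### 2.1 The Model-Based Algorithm

At each vertex $\xi\in\Sigma^\delta=\delta\mathbb Z^d\cap O$, the algorithm estimates $f(\xi,u)$ by a difference quotient along a nearby trajectory. Without noise the error is $O(\delta)$ [Mun98, appendix A.1]. We consider
$$\tilde f(\xi,u)=f(\xi,u)+h(\xi,u)+\sigma G(\xi,u),\tag{2}$$
where $h=O(\delta)$ is non-random and the $G(\xi,u)$ are independent standard Gaussian vectors. If $m$ quotients with independent errors of covariance $\sigma_0^2I$ are averaged, then $\sigma^2=\sigma_0^2/m$.

Put $\tilde\tau=\delta/\|\tilde f\|_1$ and $\tilde p(\xi,\xi\pm\delta e_i,u)=\tilde f_i^\pm(\xi,u)/\|\tilde f(\xi,u)\|_1$. Value iteration with this model converges to the solution of
$$\tilde V^\delta(\xi)=\max_{u\in U}\Big\{\gamma^{\tilde\tau(\xi,u)}\sum_{\xi'}\tilde p(\xi,\xi',u)\tilde V^\delta(\xi')+\tilde\tau(\xi,u)\,\tilde r(\xi,u)\Big\}.\tag{3}$$
Here $\tilde r=r+O(\delta)$, and $\tilde V^\delta=R+O(\delta)$ at the adjacent vertices outside $O$. With $\Lambda=\ln(1/\delta)$, we assume that $\sigma=\sigma(\delta)>0$ satisfies
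$$2d\,\sigma^2\Lambda\to\kappa\in[0,\infty],\qquad \sigma^2\ln\Lambda\to0.\tag{4}$$
The second condition is automatic if $\kappa<\infty$. Since there are of order $\delta^{-d}$ vertices, $\max|\tilde f-f|\to\sqrt\kappa$ in probability. A uniformly accurate model thus corresponds to $\kappa=0$.

The law of the noise is $\mathbb P$, and "whp" means with $\mathbb P$-probability tending to 1 as $\delta\to0$. Constants $c,C$ do not depend on $\delta$.

### 2.2 The Price of a Stop

For a *sign* $s\in\{-1,1\}^d$, let
$$Q_s=\{v: s_iv_i\ge0\text{ for all }i\},\qquad \Delta_s(x)=\min_{u\in U}\operatorname{dist}(f(x,u),Q_s).$$
We call $s$ **missed** at $x$ if $\Delta_s(x)>0$, and **opposed** if moreover $Q_s\cap H(x)=\emptyset$.

The signs are the vertices of a cube, whose edges join signs differing in one coordinate. A *face* is obtained by fixing some coordinates, possibly none or all. It is **closed** at $x$ if no edge leaving it has both ends missed. A non-empty intersection of closed faces is closed. Let $F(x)$ be the smallest closed face containing all opposed signs, or $\emptyset$ if there are none. We define
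$$K(x)=\sum_{s\in F(x)}\Delta_s(x)^2.\tag{5}$$

To see the meaning of (5), note that the learned chain can be kept in a unit cube of the grid if each corner has a learned velocity pointing inward. This has probability roughly $\exp(-\sum_s\Delta_s^2/2\sigma^2)$. Sometimes the true drift can close some sides of the trap, and $F(x)$ lists the corners which must still be paid for.

**Hypothesis 3.** The reinforcement $r$ does not depend on $u$, and $H(x)$ has non-empty interior for all $x\in\bar O$.

**Hypothesis 4.** Either $d=2$, or at each $x\in\bar O$ with $0\notin H(x)$ one of the following holds: no coordinate $f_i(x,u)$ vanishes, or every missed sign is opposed.

A face is **sealed** at $x$ if, whenever an edge leaves it from $s$ along an axis $j$, some $u$ satisfies $s_if_i(x,u)>0$ for all $i\ne j$. Sealed faces are closed.

**Lemma 1 : Properties of $K$.**

*(a) A sign $s$ is opposed if and only if some vector $p$ satisfies $s_ip_i<0$ for all $i$ and $p\cdot f(x,u)>0$ for all $u$. A closed face containing one opposed sign contains $F(x)$.*

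*(b) $K$ is lower semicontinuous, and $K(x)=0$ if and only if $0\in H(x)$.*

*(c) Under hypothesis 4, if $x\in\bar O$ and $K(x)>0$, some sealed face $F\supset F(x)$ satisfies $\sum_{s\in F}\Delta_s(x)^2=K(x)$, and $K$ is continuous at $x$.*

*(d) If $d=2$, then $K(x)$ is the sum of $\Delta_s(x)^2$ over the opposed signs.*

**The stopping problem.** Let $W_\kappa$ be the value of (1) when the controller may also stop at any finite time $T\le\tau$ with $K(x(T))<\kappa$. The total reinforcement is then
$$\int_0^T\gamma^tr(x(t))\,dt+\gamma^T\,r(x(T))/\lambda,$$
as if the state stayed at $x(T)$ forever. Thus $W_0=V$, and $W_\infty$ allows stopping everywhere. Put $W_{\kappa+}=\inf_{\kappa'>\kappa}W_{\kappa'}$, with $W_{\infty+}=W_\infty$.

## 3 The Limit of the Algorithm

### 3.1 Convergence to a Stopping Problem

**Theorem 1 : Limit of the learned values.** *Assume hypotheses 1–4 and (4). Let $x\in O$, and let $\xi_\delta\in\Sigma^\delta$ be non-random vertices tending to $x$. For every $\varepsilon>0$, whp,*
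$$W_\kappa(x)-\varepsilon\le\tilde V^\delta(\xi_\delta)\le W_{\kappa+}(x)+\varepsilon .$$

*Remark.* The function $\kappa\mapsto W_\kappa(x)$ is monotone. Hence $\tilde V^\delta(\xi_\delta)\to W_\kappa(x)$ in probability for all but countably many $\kappa$, and always for $\kappa=\infty$. In particular, if $\ln\ln(1/\delta)\ll m\ll\ln(1/\delta)$, the algorithm solves the problem with unrestricted stopping.

The proof uses a representation of (3) and a representation of $W_\kappa$.

**The learned chain.** For a probability $\mu$ on $U$, write $f(x,\mu)=\sum_u\mu(u)f(x,u)$, and likewise for $r$. Let $x^\delta(t)$ jump from $\xi$ to $\xi\pm\delta e_i$ at rate $\delta^{-1}\sum_u\mu_t(u)\tilde f_i^\pm(\xi,u)$. A *policy* is a non-anticipating choice of $\mu_t$, made with knowledge of $\tilde f$. We write $P$ for the law of the chain given $\tilde f$.

The payoff is computed as in (1), up to the first vertex outside $O$. It is bounded by $M=\sup|r|/\lambda+\sup|R|$. By finite-state DP, the optimal expected payoff solves
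$$\hat V^\delta=\max_u\frac{\sum\tilde p\,\hat V^\delta+\tilde\tau r}{1+\lambda\tilde\tau}.\tag{6}$$

Since $f$ does not vanish, $\mathbb P(\tilde\tau(\xi,u)>\varepsilon)\le C(\delta/\varepsilon)^d\sigma^{-d}e^{-c/\sigma^2}=o(\delta^d)$. So $\varepsilon_\delta=\delta+\max\tilde\tau$ tends to 0 in probability. Evaluated at $\hat V^\delta$, the terms of (3) and (6) for a given $u$ differ by at most $C\tilde\tau\varepsilon_\delta$. Also $1-\gamma^{\tilde\tau}\ge\lambda\tilde\tau/2$ for small $\tilde\tau$. Therefore $\hat V^\delta\pm C'\varepsilon_\delta$ are a supersolution and a subsolution of (3) for a large constant $C'$, and
$$\max|\tilde V^\delta-\hat V^\delta|\to0\quad\text{in probability.}$$
From now on we work with $\hat V^\delta$.

**Plans.** A *relaxed trajectory* solves $y'=f(y,\mu_t)$ for a measurable $\mu$. A *plan* from $x$ is a relaxed trajectory $y:[0,T]\to\bar O$ with $y(0)=x$, together with one of three terminal rewards $\psi$:

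- *exit*: $\psi=R(y(T))$, allowed if $y(T)\in\partial O$;
- *stop*: $\psi=r(y(T))/\lambda$, allowed if $K(y(T))<\kappa$;
- *abandon*: $\psi=-M$, always allowed.

Its payoff is $\int_0^T\gamma^tr\,dt+\gamma^T\psi$. A plan is *strict* if $y$ stays in $O$, except that an exit plan reaches $\partial O$ at time $T$ under a constant, strictly outward control. A strict stop must also satisfy $K(y(T))>0$.

**Lemma 2 : Plans.** *For $x\in O$, the supremum of the payoffs of all plans, and that of strict plans, both equal $W_\kappa(x)$. Hypotheses 3 and 4 are not needed if $\kappa=0$.*

The following two propositions are the core of the argument.

**Proposition 1 : The chain can only pause, and only where $K\le\kappa$.** *Assume (4). Fix $T,\varepsilon>0$ and a compact set $\Omega\subset\{K>\kappa\}$. Whp, for every policy and initial vertex, the following has $P$-probability at least $1-\varepsilon$. For all $t\le t'\le T$ not later than the exit time, some measurable $A\subset[t,t']$ satisfies*
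$$\Big|x^\delta(t')-x^\delta(t)-\int_Af(x^\delta,\mu)\Big|\le\varepsilon,\tag{7}$$
*and one can take $A=[t,t']$ if $x^\delta$ stays in $\Omega$ during $[t,t']$.*

In the next statement the model (2) is extended outside $O$ with independent noise, and the chain is not stopped at the boundary.

**Proposition 2 : The chain can follow, and can stop where $K<\kappa$.** *Under the hypotheses of theorem 1, let $y:[0,T]\to\mathbb R^d$ be a relaxed trajectory from $x$ along which $H$ has non-empty interior, and let $\varepsilon>0$. Whp, some policy from $\xi_\delta$ achieves $|x^\delta-y|\le\varepsilon$ on $[0,T]$ with $P$-probability at least $1-\varepsilon$. If $y(T)\in O$ and $0<K(y(T))<\kappa$, one can also require $|x^\delta-y(T)|\le\varepsilon$ on $[T,T_1]$, for any fixed $T_1$.*

**Proof of theorem 1.**

*Lower bound.* Take a nearly optimal strict plan and apply proposition 2. For a stop, take $T_1$ large. For an exit, first prolong the trajectory slightly beyond the boundary, so that all nearby paths exit at nearly the same time and place. In each case the expected payoff of the chain is at least that of the plan, up to an arbitrarily small error.

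*Upper bound.* Let $\kappa'>\kappa$, or $\kappa'=\infty$ if $\kappa=\infty$. Suppose that $\hat V^\delta(\xi_\delta)>W_{\kappa'}(x)+\varepsilon$ with probability bounded below along a sequence $\delta\to0$. Fix $T$ with $2M\gamma^T<\varepsilon/4$.

Along a subsequence, choose realizations of the noise for which this inequality and proposition 1 both hold, with tolerances tending to 0 and compact sets exhausting the open set $\{K>\kappa\}$. Payoffs are bounded, so we can select paths of optimal policies which satisfy (7) and earn at least $W_{\kappa'}(x)+\varepsilon/2$.

Stop these paths at $T$ or at their exit time. By (7), a subsequence converges uniformly to a Lipschitz path $x(\cdot):[0,T']\to\bar O$, and
$$\int_0^{T'}\gamma^tr(x(t))\,dt+\gamma^{T'}\psi\ge W_{\kappa'}(x)+\varepsilon/4.\tag{8}$$
Here $\psi=R(x(T'))$ if the selected paths exit by time $T$, and $\psi=-M$ otherwise.

By (7) again, for almost every $t$ the velocity $x'(t)$ lies in the convex hull of $\{0\}\cup H(x(t))$, and it lies in $H(x(t))$ if $K(x(t))>\kappa$. Measurable selection gives $x'=\alpha f(x,\mu)$, with $0\le\alpha\le1$ and $\alpha=1$ where $K>\kappa$. Put $\vartheta(t)=\int_0^t\alpha$. Then $x(t)=y(\vartheta(t))$ for a relaxed trajectory $y$ in $\bar O$.

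Let $\Phi(\vartheta)$ be the payoff for following $y$ and stopping at time $\vartheta$. Let $\Psi$ be the payoff for following all of $y$ with terminal reward $\psi$. The function $\pi(t)=\gamma^{t-\vartheta(t)}$ is non-increasing, and $\pi(0)=1$. Integration by parts shows that the left side of (8) equals
$$\int_0^{T'}\Phi(\vartheta(t))\,(-d\pi(t))+\pi(T')\Psi .$$
The measure $-d\pi=\lambda(1-\alpha)\pi\,dt$ is carried by times at which $K(x(t))<\kappa'$. This expression is therefore an average of payoffs of plans for $\kappa'$. By lemma 2 it is at most $W_{\kappa'}(x)$, contradicting (8). ∎

### 3.2 The Critical Number of Measurements

Let $K_*=\inf\{K(x):x\in O,\ K(x)>0\}$.

**Theorem 2 : Sharp threshold.** *Assume the hypotheses of theorem 1. If $\kappa<K_*$, then $\tilde V^\delta(\xi_\delta)\to V(x)$ in probability, for all $r,R$ and $x$. If $\kappa>K_*$, this fails for some $r,R$ and $x$.*

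When $0<K_*<\infty$, the critical number of measurements per vertex and control is thus
$$m_*=\frac{2d\,\sigma_0^2}{K_*}\,\ln\frac1\delta .$$

**Proof.** If $\kappa<\kappa'<K_*$, no strict plan for $\kappa'$ stops, so $W_{\kappa'}=V$.

If $\kappa>K_*$, choose $x\in O$ with $0<K(x)<\kappa$, and take $R=0$ and $r(z)=\max(0,1-|z-x|)$. Then $W_\kappa(x)=1/\lambda$. Since $0\notin H(x)$, all true trajectories move away from $x$ at a speed bounded below for a short time. Hence $V(x)<1/\lambda$. ∎

For systems which can stand still nowhere, we recover uniform convergence without hypotheses 3 and 4. In particular, $r$ may depend on $u$.

**Theorem 3 : Uniform convergence.** *Assume hypotheses 1–2 and (4), with $\kappa<\min_{\bar O}K$. Then $\tilde V^\delta\to V$ in probability, uniformly on compact subsets of $O$.*

**Proof.** Let $\Omega\subset\{K>\kappa\}$ be a compact neighbourhood of $\bar O$. Consider any sequence of realizations for which proposition 1 holds with $\varepsilon\to0$ and $T\to\infty$. It suffices to show that $\hat V^\delta(\xi)\to V(x)$ whenever $\xi\to x\in O$.

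Now (7) always holds with $A=[t,t']$. By Gronwall's lemma, the chain driven by the open-loop control of a strict plan follows that plan. Lemma 2 with $\kappa=0$ gives $\liminf\hat V^\delta(\xi)\ge V(x)$.

For the upper bound, select paths as in theorem 1 and also extract a weak-* limit of their controls. Since $f$ and $r$ are linear in $\mu$, the limit is an exit or abandon plan, and the running reinforcements converge. Lemma 2 concludes. ∎

### 3.3 Two Examples

**A boat in a strong current.** Let $f(x,u)=w(x)+u$ with $u\in\{-a,a\}^d$. Every missed sign is opposed, and
$$K(x)=2^{d-1}\sum_i(|w_i(x)|-a)_+^2 .$$
Take $O=\{1<|x|<2\}$ and $w(x)=w_0x/|x|$ near $\bar O$, with $w_0>a\sqrt d$. The algorithm converges to $V$ as long as the largest error of the model satisfies
$$\sqrt\kappa<2^{(d-1)/2}(w_0-a\sqrt d).$$
For small $a$, this bound exceeds every true speed. Now take $r=0$ and $R=-1$. Every trajectory is swept out, so $V<0$. Yet the learned value tends to 0 at every point where $K<\kappa$.

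**A trap which is not a cube.** Suppose that the velocities at $x$ are $(2,-1)$, $(-1,2)$ and $(3,-1)$. An absorbing square costs $\Delta_{--}^2+\Delta_{++}^2=5$, but $K(x)=4$. One reversed velocity at the tip of a quadrant suffices, because the true drift keeps bringing the chain back to it.

## 4 Conclusion

A model which is accurate at each vertex, but not uniformly, makes the finite-difference algorithm solve a stopping problem on $\{K<\kappa\}$. The resulting threshold belongs to this algorithm, which estimates each vertex separately. It is not a lower bound for methods which pool neighbouring measurements. We have not identified the limit at the jumps of $\kappa\mapsto W_\kappa(x)$, nor for $m=O(\ln\ln(1/\delta))$. Outside theorem 3, we also leave open the cases where hypothesis 3 or 4 fails.

## A Preliminary Lemmas

### A.1 Proof of Lemma 1

(a) The first claim follows by strictly separating $H(x)$ from the cone $Q_s$ and perturbing the separating vector. The vectors $p$ which are positive on $H(x)$ form an open convex set. A generic segment in this set crosses the coordinate hyperplanes one at a time, so the opposed signs are connected in the cube. They are all missed, so a closed face containing one contains them all.

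(b) By (a), opposed signs exist exactly when $0\notin H(x)$. A sign missed or opposed at $x$ remains so at nearby points $x'$. Hence $F(x')\supset F(x)$, which gives lower semicontinuity.

(c), (d) If no coordinate vanishes, $F(x)$ is sealed. If every missed sign is opposed, take for $F$ the whole cube. The formula in (d) then also holds.

There remains the case $d=2$, $0\notin H(x)$, with a sign that is missed but not opposed, say $(+,+)$. Then $Q_{++}$ meets the boundary of $H(x)$, so it meets a segment joining two velocities outside $Q_{++}$. One of these must be interior to $Q_{+-}$ and the other interior to $Q_{-+}$. Thus $(-,-)$ is the only opposed sign, and it forms a sealed face.

Finally, a sealed face $F\supset F(x)$ remains sealed and contains an opposed sign at nearby points $x'$. So $F(x')\subset F$ by (a), which gives upper semicontinuity. ∎

### A.2 Proof of Lemma 2

Every payoff in the definition of $W_\kappa$ is a limit of payoffs of plans. Relaxed trajectories are uniform limits of ordinary ones, with convergence of the running reinforcement. Together with lemma 1(c), this shows that strict plans earn at most $W_\kappa$. It remains to approximate a plan by strict ones. We use an inward perturbation, in the spirit of [Son86].

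If the plan stops where $K=0$, prolong it by a constant relaxed trajectory and abandon much later. Any remaining plan with $T=0$ is already strict. Otherwise shorten $y$ slightly. At each boundary point which it still visits, not all velocities point strictly outward, so one points strictly inward.

Let $\chi$ be a $\mathcal C^2$ function with bounded derivatives, positive exactly on $O$, whose gradient on $\partial O$ is the inward normal. A partition of unity gives a Lipschitz mixture $\nu(z)$ such that $\nabla\chi\cdot f(\cdot,\nu)\ge c-C\chi$ along $y$. Let $z$ start at $x$ and use the mixture $(1-w)\mu_t+w\,\nu(z)$, where $w(t)=\varepsilon e^{kt}$. For large $k$ and then small $\varepsilon$, Gronwall's lemma gives $|z-y|\le Cw/k$. Hence
$$\frac d{dt}\big[\chi(z)-(1-w)\chi(y)\big]\ge w\big[c-C/k+(k-C)\chi(y)\big]\ge0 .$$
The bracket on the left is positive at $t=0$, so $z$ stays in $O$.

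This settles abandon plans, and stop plans by lemma 1(c). For an exit plan, not all velocities at the original endpoint are strictly inward, since $y$ arrives there from $\bar O$. So one is strictly outward, and we finish $z$ with that control. ∎

### A.3 Defects and Paths

From now on we use lattice units: $X_t=x^\delta(\delta t)/\delta\in\mathbb Z^d$. Only vertices $z$ with $\delta z$ in a fixed bounded region are considered. Fix $\eta\in(0,1]$. A vertex $z$ is a **defect** if $|\tilde f(\delta z,u)-f(\delta z,u)|>\eta$ for some $u$, and is **sound** otherwise. Put $\ell=\Lambda^4$.

**Lemma 3 : Defects are sparse.** *A given ball of radius $\Lambda^5$ has no defect whp. Whp, every such ball has at most $\Lambda$ defects. If $\kappa<\infty$, then whp every such ball has at most $N$ defects, for a constant $N$, and $|\tilde f|\le C$ everywhere. If $\kappa=0$, there is whp no defect.*

**Proof.** A vertex is a defect with probability at most $q=Ce^{-c/\sigma^2}$. By (4), $q$ is smaller than any power of $1/\Lambda$, and $q\le\delta^{c}$ if $\kappa<\infty$. A ball contains $k$ defects with probability at most $(C\Lambda^{5d}q)^k$. Take $k=1$, $k=\lceil\Lambda\rceil$ or a large constant, with a union bound in the last two cases. The other claims follow from $\max|\tilde f-f|\to\sqrt\kappa$. ∎

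Below, $\int f$ stands for $\int f(\delta X_t,\mu_t)\,dt$.

**Lemma 4 : Erasing loops at defects.** *Whp, uniformly over policies and initial vertices, the following holds with $P$-probability $1-o(1)$ for all $t\le t'\le T/\delta$. If the chain is on sound vertices during $[t,t')$, then*
$$\Big|X_{t'}-X_t-\int_t^{t'}f\Big|\le2\eta(t'-t)+\Lambda^2.\tag{9}$$
*In all cases, some measurable $A\subset[t,t']$ satisfies*
$$\Big|X_{t'}-X_t-\int_Af\Big|\le3\eta|A|+3\Lambda^3.\tag{10}$$

**Proof.** Let $\mathcal M_t$ be the compensated sum of the jumps made from sound vertices. Their rates are bounded, so $\exp(\pm\beta e_i\cdot\mathcal M_t-C\beta^2t)$ is a supermartingale for $0<\beta\le1$. Take $C\beta\le\eta/d$ and apply the maximal inequality from each integer time. Outside probability $C\delta^{-1}e^{-c\Lambda^2}$, all increments satisfy $|\mathcal M_{t'}-\mathcal M_t|\le\eta(t'-t)+\Lambda^2$. This gives (9).

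For (10), cut $[t,t']$ each time the chain has moved a distance $\ell$ from the previous cut. Each piece visits at most $\Lambda$ defects. In a piece, delete the interval from the first arrival at a defect to the last departure from that same defect, or to the end of the piece if it ends there. Repeat on the remainder.

At most $\Lambda$ intervals are deleted, each with net displacement at most 1. The retained set $A_k$ consists of at most $\Lambda+1$ sound intervals. By (9), the error on the piece is at most $2\eta|A_k|+3\Lambda^3$. For each piece but the last this forces $|A_k|\ge c\ell$, so $3\Lambda^3\le\eta|A_k|$. Summing gives (10). ∎

## B Proof of Proposition 1

For small $\eta$, inequality (10) gives (7). For the assertion about $\Omega$ we may assume $\kappa<\infty$. We prove the following.

**Claim.** *If $K(x_0)>\kappa$, there is a ball $B$ centred at $x_0$ with this property. For every small $\eta$, whp, the lattice time spent on defects before $T/\delta$ and before $\delta X$ leaves $B$ is $o(1/\delta)$ in $P$-probability, uniformly over policies and initial vertices.*

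To see that this suffices, cover $\Omega$ by finitely many of the concentric half-balls. Cut $[0,T]$ into a fixed number of windows, so short that by (10) a path meeting $\Omega$ during a window stays in one of the balls throughout it. Apply the claim to each window and each ball. The real time spent on defects in $\Omega$ then tends to 0. Since $\tilde f$ is bounded, the martingale $x^\delta(t)-x^\delta(0)-\int_0^t\tilde f$ is uniformly $O(\sqrt\delta)$ in $P$-probability. Hence (7) holds with $A=[t,t']$ and error $\eta T+o(1)$.

The claim is trivial for $\kappa=0$, so let $0<\kappa<K(x_0)$. Put $v_u=f(x_0,u)$. By lemma 1, there are $a>0$ and a unit vector $p$ without zero coordinates such that $p\cdot v_u\ge2a$ for all $u$. Choose $0<\theta\le\min(1,a/2)$ so that $2\theta$ is less than every non-zero $|v_{u,i}|$, and
$$\sum_{s\in F(x_0)}(\Delta_s(x_0)-2d\theta)_+^2>\kappa.\tag{11}$$
Choose $B$ so that $|f(\cdot,u)-v_u|\le\theta/2$ on the doubled ball $2B$, and let $\eta\le\theta/2$.

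### B.1 The Corners of a Trap

A *diagram* gives each $z\in\mathbb Z^d$, for each axis $i$, one arc from $z$ to $z+e_i$ or $z-e_i$, labelled *strong* or *weak*.

- A vertex is *regular* if, for some $u$, its strong arcs are exactly the steps $\operatorname{sign}(v_{u,i})e_i$ with $v_{u,i}\ne0$.
- It is an *$s$-corner* if all its strong arcs are among the steps $s_ie_i$.
- A *frame* is a family of distinct vertices $z_s$, $s\in F(x_0)$, such that $z_s$ is an $s$-corner.

For $S\subset\mathbb Z^d$, let $F_S$ be the set of signs $s$ such that every $s_iz_i$ is bounded below on $S$. It is a face or is empty. A pair $(z,i)$ is *isolated* if $z\in S$ and neither $z+e_i$ nor $z-e_i$ is in $S$.

**Lemma 5 : Distinct corners.** *If $S\ne\emptyset$ has fewer than $d$ isolated pairs, there are distinct $z_s\in S$, $s\in F_S$, with $z_s-s_ie_i\notin S$ for all $i$.*

**Proof.** We use induction on $d\ge1$. For $d=1$, take the extreme points which exist. They are distinct because $S$ is not a singleton.

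For $d\ge2$, let $j$ be the axis of an isolated pair, or any axis if there is none. Every slice $S\cap\{z_j=\text{const}\}$ has at most $d-2$ isolated pairs as a subset of $\mathbb Z^{d-1}$. For $s\in F_S$, choose $z_s$ by induction in the slice minimizing $s_jz_j$.

The chosen points are distinct unless the lowest and highest slices coincide. In that case every point of $S$ is isolated along $j$, so $|S|\le d-1$. But induction applied to this finite slice gives $|S|\ge2^{d-1}\ge d$, a contradiction. ∎

**Lemma 6 : Escape routes.** *For all $N,D\ge1$ there is $\rho(N,D)\ge D$ with the following property. Suppose that the ball of radius $\rho$ about 0 contains at most $N$ irregular vertices and no frame. Then it contains $d$ simple directed paths from 0 to $\{p\cdot z\ge D\}$, no two of which share a weak arc.*

**Proof.** Give weak arcs capacity 1 and strong arcs capacity $d$. If the paths do not exist, the integral max-flow min-cut theorem gives a subset of the ball which contains 0, lies in $\{p\cdot z<D\}$, and has outgoing capacity less than $d$ within the ball.

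Suppose that this happens for arbitrarily large $\rho$. Diagonal extraction gives a diagram on $\mathbb Z^d$ with at most $N$ irregular vertices and no frame. It also gives a set $S$, with $0\in S\subset\{p\cdot z<D\}$, which is left by no strong arc and by fewer than $d$ weak arcs. We find a frame in $S$.

Let $s^*=-\operatorname{sign}p$, an opposed sign. From any $z\in S$, follow strong arcs of the form $-s_i^*e_i$ as long as possible. The walk stays in $S$ and each step increases $p\cdot z$ by at least $\min_i|p_i|$, so it ends at an $s^*$-corner. This corner is irregular, because $s^*$ is missed. Each $s_i^*z_i$ is non-increasing along the walk, and there are finitely many irregular vertices. Hence $s^*\in F_S$.

Next let an edge along the axis $j$ join $s\in F_S$ to $s'\notin F_S$. Then $z_j$ is unbounded on $S$. Start from a point of $S$ whose $j$-th coordinate is that of no irregular vertex, and follow strong arcs $-s_ie_i$ with $i\ne j$. The walk ends because $s\in F_S$, and it ends at a regular vertex. The corresponding $v_u$ lies in $Q_s\cup Q_{s'}$. So $F_S$ is closed at $x_0$, and $F_S\supset F(x_0)$ by lemma 1(a).

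Each isolated pair gives a different arc leaving $S$, so lemma 5 applies. Since no strong arc leaves $S$, its points $z_s$ are $s$-corners. They contain a frame, a contradiction. ∎

A stationary policy $u(z)$ defines a diagram. The arc along $i$ has the sign of $\tilde f_i(\delta z,u(z))$, and is strong if this coordinate exceeds $\theta$ in modulus. Sound vertices of $2B/\delta$ are regular. At an $s$-corner in $2B/\delta$, the learned velocity is within $\theta\sqrt d$ of $Q_s$, so $|\sigma G|\ge\Delta_s(x_0)-2d\theta$ for some control.

For fixed $t\ge0$ we have $\mathbb P(|\sigma G|\ge t)\le\delta^{dt^2/\kappa-o(1)}$. There are $\delta^{-d-o(1)}$ possible positions for a frame of diameter at most $\Lambda^5$, and its vertices are distinct. By independence and (11), *whp no stationary policy has such a frame in $2B/\delta$.*

### B.2 The Time Spent on One Defect

For a defect $z\in B/\delta$, let $g(z)$ be the largest expected time that a policy started at $z$ can spend at $z$ before reaching distance $\ell$ from it. For a finite set $Y$ of vertices, put
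$$\Pi(Y)=\prod_{y\in Y}\prod_{u,i}\min\big(1,|\tilde f_i(\delta y,u)|\big).$$
We show that for a constant $N_1$, whp and for all such $z$,
$$g(z)\le C\,\Gamma(z),\qquad\Gamma(z)=\mathbf 1_{\{z\text{ is a defect}\}}\max_Y\Pi(Y)^{-1/d}.\tag{12}$$
The maximum is over sets $Y\ni z$ of at most $N_1$ vertices within distance $2\ell$ of $z$.

It suffices to treat stationary deterministic policies. Indeed, they are finite in number and optimal for the discounted versions of this problem, and the discount can be removed by monotone convergence. Fix one.

**Clusters.** At most $N$ defects lie within $2\ell$ of $z$. Put $D_1=1$, $\rho_j=\rho(N,D_j+1)$ and $D_{j+1}=2\rho_j$. For some $j\le N^2$, no distance between these defects lies in $(D_j,D_{j+1}]$. They then split into clusters of diameter at most $D_j$, whose $\rho_j$-neighbourhoods are disjoint. Let $Y_k$ be the $\rho_j$-neighbourhood of the part of the $k$-th cluster lying within $\ell$ of $z$.

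**Passing a cluster.** Call $p\cdot y$ the height of $y$. From any defect in that part of the cluster, lemma 6 gives $d$ simple paths in $Y_k$. They have bounded length and end at height at least 1 above the whole cluster. No weak arc is shared, so on one of them the product of the weak rates is at least $\Pi(Y_k)^{1/d}$. Strong rates exceed $\theta$ and total rates are bounded. Hence the chain follows this path with probability at least $c\,\Pi(Y_k)^{1/d}$. The same bound holds if the probability of the first step is replaced by its rate.

On sound vertices the height has drift at least $a$. So $e^{-\beta p\cdot X}$ is a supermartingale there, for a small constant $\beta$. From the end of the path, with probability at least $1-e^{-\beta}$, the chain stays strictly above the cluster until it reaches distance $\ell$ from $z$ or meets another defect. Such a defect belongs to a cluster with a higher top.

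**Escaping.** Iterating from $z$, we use each cluster at most once and never return to $z$. The rate at which the chain leaves $z$ for an excursion reaching distance $\ell$ is therefore at least $c\,\Pi(\bigcup_kY_k)^{1/d}$. The expected time at $z$ is the inverse of this rate, which proves (12).

### B.3 The Total Time Spent on Defects

For $\alpha<1$, the bound on the Gaussian density gives
$$\mathbb E\min(1,|\tilde f_i|)^{-\alpha}\le C_\alpha/\sigma=\delta^{-o(1)}.$$
At a defect, some coordinate of the noise exceeds $\eta/(2\sqrt d)$ in modulus. Restricted to that event, both its probability and its density are at most $\delta^{6db}$, for some $b\in(0,1/6)$ independent of $\alpha$. There are $\delta^{-o(1)}$ choices of $Y$. By independence,
$$\mathbb E\,\Gamma(z)^{\alpha d}\le\delta^{6db-o(1)}.$$
Take $\alpha=1-3b$. For small $\delta$, Markov's inequality gives
$$\mathbb P(\Gamma(z)\ge t)\le\delta^{2db}\,t^{-d}\qquad(1\le t\le1/\delta).\tag{13}$$

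By (13), whp $\Gamma<\delta^{b-1}$ throughout $B/\delta$. Moreover, the variables $\Gamma(z)$ at mutual distances greater than $4\ell$ are independent. So a ball of radius $t\delta^{-b}$ contains $k$ such vertices with $\Gamma\ge t$ with probability at most $(C\delta^{db})^k$. Take a constant $k>1/b$. Whp, for every dyadic $t\in[1,\delta^{b-1}]$, every such ball contains at most $C\ell^d$ vertices with $\Gamma\ge t$.

A lattice path with $n$ steps is covered by $C(1+n\delta^b/t)$ of these balls. Summing over dyadic $t$, its distinct vertices in $B/\delta$ satisfy
$$\sum_z\Gamma(z)\le C\Lambda\ell^d\,(\delta^{b-1}+n\delta^b).\tag{14}$$

Count at each defect only the time between the first visit and the next time the chain is at distance $\ell$ from it. Given the past at the first visit, this time has expectation at most $g(z)$. The expected number of steps before $T/\delta$ is $O(1/\delta)$. By (12) and (14), the total counted time has expectation at most $C\Lambda\ell^d\delta^{b-1}=o(1/\delta)$.

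Finally, $p\cdot f\ge a\ge4\eta$ in $B$. So while the chain stays there, (10) implies
$$p\cdot(X_{t'}-X_t)\ge\tfrac a4|A|-3\Lambda^3\ge c\,|X_{t'}-X_t|-C\Lambda^3 .$$
A trip to distance $\ell$ and back would give $0\ge2c\ell-2C\Lambda^3$, which is false. On the event of lemma 4, all the time spent on defects has thus been counted. This proves the claim and proposition 1. ∎

## C Proof of Proposition 2

A piecewise linear path $\varphi$, in lattice units, has *margin $a$* if the ball of radius $a$ about $\varphi'(t)$ always lies in $H(\delta\varphi(t))$. All paths below have duration $O(1/\delta)$. The margin $a$ is chosen first, and then $\eta$ is taken small.

### C.1 Following a Trajectory

**Tracking.** Let $\varphi$ have margin $a$ and $\varphi(0)=X_0$. Put $Y=X-\varphi$, and choose $\mu_t$ so that
$$f(\delta\varphi,\mu_t)=\varphi'-\tfrac a2\,Y/|Y|,$$
the last term being omitted if $Y=0$. Since a margin $a/2$ remains, all the weights $\mu_t(u)$ can be taken at least $c_1>0$.

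Let $\tau_0$ be the first time at which $|Y|\ge\Lambda^2$ or $X$ is a defect. For $\eta\le a/8$, the radial drift of $Y$ before $\tau_0$ is at most $-a/4$, and the jump rates are bounded. For a small constant $\beta$, Taylor's formula shows that $\Phi=\exp(\beta\sqrt{1+|Y|^2})$ has drift at most $-c\Phi+C$ before $\tau_0$. Dynkin's formula gives, over the duration of $\varphi$,
$$P(|Y_{\tau_0}|\ge\Lambda^2)\le C\delta^{-1}e^{-\beta\Lambda^2}=o(1).\tag{15}$$
It also gives $E[\Phi_{t'}\mathbf 1_{t'<\tau_0}\mid\mathcal F_t]\le e^{-c(t'-t)}\Phi_t+C$ on $\{t<\tau_0\}$. Hence, for a constant integer $n_0$,
$$P(t'<\tau_0,\ |Y_{t'}|>n_0\mid\mathcal F_t)\le\tfrac12\qquad\text{if }t'-t\ge\ell.\tag{16}$$

**Detours.** Let a polygon have margin $2a$ and pieces of duration at least $\Lambda^5$. Declare some of its nodes *pinned* and some defects *obstacles*, with no obstacle within $\Lambda^5/2$ of a pinned node. We move the polygon by $O(\ell)$, keeping the pinned nodes and a margin $a$, so that it stays farther than $\Lambda^2$ from all obstacles.

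Subdivide it into pieces of duration between $\ell$ and $2\ell$. Let each unpinned node move in a ball of radius $a\ell/4$. This changes velocities by at most $a/2$, so a margin $a$ remains. Call a segment *blocked* if it passes within $\Lambda^2$ of an obstacle. Segments adjacent to a pinned node are never blocked.

For any other segment, draw the two ends independently and uniformly in their balls. Each point dividing it in a fixed ratio has density at most $C\ell^{-d}$. Using $C\ell/\Lambda^2$ such points, the segment passes within $\Lambda^2$ of a given obstacle with probability at most $C(\Lambda^2/\ell)^{d-1}\le C\Lambda^{-2}$. At most $\Lambda$ obstacles are within reach, so it is blocked with probability less than $1/16$.

Call a position of a node *good* if at most a quarter of the positions of the next node give a blocked segment. By Markov's inequality, at least three quarters of the positions are good. From a good position we can therefore choose an unblocked segment ending at a good position. Proceeding node by node gives the required polygon.

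**First assertion of the proposition.** Mix the control of $y$ with a small multiple of the uniform distribution, approximate it by a piecewise constant mixture, and take an Euler polygon. This gives a polygon $y^*$, independent of $\delta$ and arbitrarily close to $y$, with margin $4a$ for some $a>0$.

Translate it to start at $\xi_\delta$, pass to lattice units, and pin the initial node. Whp no defect is within $\Lambda^5$ of this node. Make detours around all defects and track the result. By (15), with $P$-probability $1-o(1)$ the chain stays within $\Lambda^2$ of it.

### C.2 Building Traps

Suppose now that $y(T)\in O$ and $0<K(y(T))<\kappa$. By lemma 1(c), we may assume the same of $x_1=y^*(T)$. Take the sealed face $F$ given by that lemma at $x_1$. After reflecting axes, we may assume that $(+,\dots,+)$ is opposed. Then $F=\{s:s_i=+\text{ for }i\in I\}$ for some set $I$. By lemma 1(a), some unit vector $p$ with all $p_i<0$ satisfies $p\cdot f(x_1,u)>0$ for all $u$.

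For a vertex $\zeta$ with $\delta\zeta=x_1+o(1)$, define the *funnel* and its *apex* by
$$S_\zeta=\zeta+\{0,1,2,\dots\}^I\times\{0,1\}^{I^c},\qquad Z_\zeta=\zeta+\{0\}^I\times\{0,1\}^{I^c}.$$
For $z\in S_\zeta$, let $s_i(z)=-$ if $i\notin I$ and $z_i=\zeta_i+1$, and $s_i(z)=+$ otherwise. The map $z\mapsto s(z)$ is a bijection from $Z_\zeta$ to $F$. We call $\zeta$ a **trap** if:

- every $z\in Z_\zeta$ has a control with $\tilde f(\delta z,u)\in Q_{s(z)}$;
- no defect outside $Z_\zeta$ lies within $\Lambda^5$ of $\zeta$.

**A trap holds the chain.** On the apex, use the controls just described. At $z\in S_\zeta\setminus Z_\zeta$, choose $j\in I$ with $z_j>\zeta_j$. Since $F$ is sealed, some control satisfies $s_i(z)f_i(x_1,u)>0$ for all $i\ne j$. For small $\eta$, the same inequalities hold for $\tilde f$ at sound vertices. With these controls, every jump made within $\Lambda^5$ of $\zeta$ stays in $S_\zeta$.

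On the funnel, $p\cdot(z-\zeta)\le-c|z-\zeta|$. By (9), for small $\eta$, the height $p\cdot X$ falls by at most $\Lambda^2$ during a sound excursion from the apex. So with $P$-probability $1-o(1)$, a chain which enters the apex stays within $C\Lambda^2$ of $\zeta$ until time $T_1/\delta$.

**Traps are dense.** For a suitable control, $Q_s$ contains a ball of radius $\sigma$ within distance $\Delta_s(x_1)+o(1)$ of the mean of $\tilde f$. The two conditions defining a trap are independent, and the second holds whp. Since $K(x_1)<\kappa$, there is $b\in(0,1/2)$ such that
$$\mathbb P(\zeta\text{ is a trap})\ge\exp\Big(-\frac{K(x_1)+o(1)}{2\sigma^2}\Big)\ge\delta^{d-2db}.$$
Put $L=\delta^{b-1}$. A given ball of radius $aL/8$, centred at $(x_1+o(1))/\delta$, offers $c(L/\Lambda^5)^d$ independent trials. Their expected number of successes is at least $c\delta^{-db}\Lambda^{-5d}$, which tends to infinity. So it contains a trap whp.

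### C.3 Entering a Trap

Choose $v$ in the interior of $H(x_1)$, and decrease $a$ if needed so that $v$ has margin $4a$. For each $i$, choose $\omega_i\in\{-1,1\}$ such that $\omega_if_i(x_1,u)>0$ for some $u$.

Fix an integer $k$. Before making detours, prolong the polygon of C.1 by $k+1$ pieces of duration $L$ and velocity $v$. This adds a real time $o(1)$. Whp, each of the first $k$ new nodes has a trap $\zeta_j$ within $aL/8$. Move that node to $\zeta_j-n_0\omega$, pin it, and let $t_j$ be its time. The margin is still at least $2a$.

Take as obstacles all defects outside these $k$ apexes, and make the detours. Track the resulting polygon until $\tau_1$, the minimum of $\tau_0$ and the first visit to one of the apexes. The polygon avoids the obstacles. So by (15), if $\tau_1$ occurs, the chain is then in an apex, except with probability $o(1)$.

Suppose that $t_j<\tau_1$ and $|Y_{t_j}|\le n_0$. Then $\zeta_j$ can be reached from $X_{t_j}$ by at most $2dn_0$ steps of the form $\omega_ie_i$. All weights $\mu_t(u)$ are at least $c_1$, so for small $\eta$ each such step has a rate bounded below at sound vertices. Hence $\tau_1\le t_j+1$ with conditional probability at least $q>0$, where $q$ does not depend on $k$ or $\delta$. Together with (16), this gives
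$$P(\tau_1>t_k+1)\le(1-q/2)^k .$$
Take $k$ large, and use the holding policy of C.2 once an apex is reached. This proves proposition 2. ∎
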